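\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spd}{\operatorname{spd}}
\newcommand{\head}[1]{\vskip0.1in\noindent\textbf{#1}\ }
\begin{document}

\begin{center}
{\Large\textbf{Sharp bounds for central moments of arbitrary matrices
and a threshold at the fourth moment}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.3in\noindent\textbf{Abstract.}
Let $A$ be a complex square matrix and $\varphi$ a positive unital linear
functional. We show that the best bound for the $p$th absolute central moment
of a real random variable with given range also holds for
$\varphi(|A-\varphi(A)I|^p)$, for every $p>0$, when half the range is replaced
by the distance of $A$ from the scalar matrices. This answers a question of
L\'eka. The finer scalar bound that involves the mean holds for all
contractions when $2\le p\le4$, but not when $p>4$. For each $p>4$ we determine
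exactly the means at which it fails, and give real $2\times2$ counterexamples.
We also find the limit, as $p\to\infty$, of the largest factor by which it can
fail.

\vskip0.2in\noindent\textbf{AMS classification}\quad 15A45, 15A60, 47A63, 60E15

\section{Introduction}

Let $\mathbb M(n)$ be the algebra of complex $n\times n$ matrices with the
operator norm, and write $|A|=(A^*A)^{1/2}$. Throughout, $\varphi$ is a
positive linear functional on $\mathbb M(n)$ with $\varphi(I)=1$. For $p>0$,
the $p$th absolute central moment of $A$ is
\begin{equation}
\nu_p(A)=\varphi\left(|A-\varphi(A)I|^p\right).\tag{1.1}
\end{equation}
For Hermitian $A$ this is the absolute central moment of a random variable
whose values are the eigenvalues of $A$. Put
\begin{equation}
h_p(\alpha)=\frac{1+\alpha}2(1-\alpha)^p+\frac{1-\alpha}2(1+\alpha)^p,
\qquad c_p=\max_{0\le\alpha\le1}h_p(\alpha).\tag{1.2}
\end{equation}
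If $X$ takes values in $[-1,1]$ and $p\ge1$, then comparison of a convex
function with its chord gives
\begin{equation}
E|X-EX|^p\le h_p(|EX|)\le c_p ;\tag{1.3}
\end{equation}
see \cite{EFWZ,Mad}. The first inequality is an equality when $X=\pm1$. For
$p=2$ the two bounds are those of Bhatia and Davis \cite{BD} and of Popoviciu.
For $p=4$ we have
\[
h_4(\alpha)=(1-\alpha^2)(1+3\alpha^2),\qquad c_4=\tfrac43,
\]
and, after rescaling, the two bounds are inequality (2.3) and Theorem 2.1 of
Sharma, Kumar, Saini and Kapoor \cite{SKSK}. Those authors deduce that every
Hermitian matrix satisfies
\begin{equation}
\nu_4(A)\le\frac{\spd(A)^4}{12},\tag{1.4}
\end{equation}
where the spread $\spd(A)$ is the largest distance between two eigenvalues.
Later work on moments and spreads includes \cite{SKSD,VK1,VK2}.

Nilpotent matrices have spread zero, so (1.4) cannot hold in general. The
appropriate substitute for half the spread is
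\[
\Delta(A)=\min_{z\in\mathbb C}\|A-zI\|,
\]
which equals $\spd(A)/2$ when $A$ is Hermitian. The variance bound
$\nu_2(A)\le\Delta(A)^2$ holds for all matrices; see Audenaert \cite{Aud} and
Bhatia and Sharma \cite{BS}. L\'eka \cite{Le1} studied higher moments of normal
elements. In \cite{Le2} he raised the question whether
\begin{equation}
\nu_p(A)\le c_p\,\Delta(A)^p\tag{1.5}
\end{equation}
holds for arbitrary matrices. He proved it for $p=4$, which extends (1.4),
observed that it holds for $1\le p\le2$, and obtained partial results for other
exponents. To our knowledge, the cases $2<p<4$ and $p>4$ have remained open.

The same question can be asked of the finer bound in (1.3). Is it true that
\begin{equation}
\nu_p(A)\le h_p(|\varphi(A)|)\qquad\text{whenever }\|A\|\le1\,?\tag{1.6}
\end{equation}
Here we take $p\ge2$, the range in which (1.6) holds for normal matrices.

We settle both questions, and so find how far the two fourth moment bounds of
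\cite{SKSK} extend. Inequality (1.6) is true for $2\le p\le4$ (Theorem 2.1) and
false for every $p>4$. More precisely, for $p>4$ it holds for all contractions
with $|\varphi(A)|=\alpha$ if and only if $\alpha$ lies outside an explicit
interval $(0,\alpha_p)$. Inside that interval there are real $2\times2$
counterexamples (Theorem 2.2). In spite of this, (1.5) holds for every $p>0$
(Theorem 2.3). We claim no novelty for $p\le2$ or $p=4$. We then find the limit,
as $p\to\infty$, of the largest ratio of the two sides of (1.6); numerically it
is about $1.177$ (Theorem 3.1 and Corollary 3.2). Lower bounds for $\Delta(A)$
are given in Section 4.

\section{Main results}

We use the following notation, with $0<\alpha<1$ and $p\ge2$ unless stated
otherwise:
\[
q=\frac p2,\quad \sigma_1=1-\alpha,\quad\sigma_2=1+\alpha,\quad
t_1=\sigma_1^2,\quad t_2=\sigma_2^2,\quad\tau=1-\alpha^2 .
\]
Thus $t_2-t_1=4\alpha$ and $\tau=\frac12\sigma_2t_1+\frac12\sigma_1t_2$. Let $L$
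be the affine function that agrees with $t^q$ at $t_1$ and $t_2$, let $s$ be its
slope, and put $g(t)=t^q-L(t)$. Then
\[
s=\frac{\sigma_2^p-\sigma_1^p}{4\alpha},\qquad L(\tau)=h_p(\alpha).
\]
With a matrix $A$ such that $\|A\|\le1$ we associate
\[
B=A-\alpha I,\qquad T=B^*B,\qquad D=I-A^*A .
\]
We have $D\ge0$, $0\le T\le t_2I$ and
\begin{equation}
T+D=\tau I-\alpha(B+B^*)=(1+\alpha^2)I-\alpha(A+A^*).\tag{2.1}
\end{equation}
In particular, the spectrum of $T+D$ lies in $[t_1,t_2]$. If
$\varphi(A)=\alpha$, then $\varphi(T+D)=\tau$, and therefore
\begin{equation}
h_p(\alpha)-\nu_p(A)=\varphi\left(L(T+D)-T^q\right)
=\varphi\left(sD-g(T)\right).\tag{2.2}
\end{equation}

When $A$ is normal, $T$ commutes with $D$, so $T^q\le(T+D)^q\le L(T+D)$ and
(1.6) follows. In general the first of these inequalities is not available,
because $t^q$ is not operator monotone for $q>1$. Our approach is to compare
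$g(T)$ with $D$ through the partial fraction expansion of $1/g$.

\head{Lemma 2.1.}
Let $a_1,a_2>0$ and let $N(t)=\int_{(0,\infty)}(t+\lambda)^{-1}d\mu(\lambda)$,
where $\mu$ is a non-negative measure, possibly zero, with $N(0)<\infty$. Let
$G$ be continuous on $[0,t_2]$, and suppose that
\begin{equation}
\frac1{G(t)}=\frac{a_1}{t_1-t}-\frac{a_2}{t_2-t}-N(t),
\qquad t\in[0,t_2),\ t\ne t_1 .\tag{2.3}
\end{equation}
Then
\begin{equation}
c:=\frac{a_1}{\sigma_1}-\frac{a_2}{\sigma_2}-\tau N(0)-2\alpha^2N(\tau)
=\frac{\tau}{G(0)}+\frac{2\alpha^2}{G(\tau)} .\tag{2.4}
\end{equation}
If $c>0$, then $G(T)\le c^{-1}D$ whenever $\|A\|\le1$.

\head{Proof.}
The equality in (2.4) follows from
$\tau/t_i+2\alpha^2/(t_i-\tau)=1/\sigma_i$ for $i=1,2$.

The determinant of $T-t_1I$ is a polynomial in the real and imaginary parts of
the entries of $A$, and it is non-zero at $A=\alpha I$. By continuity we may
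therefore assume that $\|A\|<1$ and that $T-t_1I$ is invertible. Then $D>0$ and
$T<t_2I$. For real $v\ne0$, (2.1) gives
\begin{equation}
(\tau+v)I+\left(\frac{\alpha^2}v-1\right)T-D
=\frac1v(\alpha B+vI)^*(\alpha B+vI).\tag{2.5}
\end{equation}
The choices $v=-\alpha\sigma_1$ and $v=\alpha\sigma_2$ yield
\begin{equation}
\frac{t_1I-T}{\sigma_1}\le D\le\frac{t_2I-T}{\sigma_2}.\tag{2.6}
\end{equation}
For $\lambda>0$, the choice $v=\alpha^2\lambda/(\lambda+\tau)$ yields
\begin{equation}
D\le\frac\tau\lambda T+\left(\tau+\frac{\alpha^2\lambda}{\lambda+\tau}\right)I
\le\left(\frac\tau\lambda+\frac{2\alpha^2}{\lambda+\tau}\right)(T+\lambda I).
\tag{2.7}
\end{equation}
Invert the second inequality in (2.6). Invert (2.7) as well, and integrate it
against $\mu$. We find that $Y=a_2(t_2I-T)^{-1}+N(T)$ satisfies
\[
0\le D^{1/2}YD^{1/2}\le\left(\frac{a_1}{\sigma_1}-c\right)I .
\]
The Hermitian matrix $Z=D^{-1/2}(t_1I-T)D^{-1/2}$ is invertible, and
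$Z\le\sigma_1I$ by (2.6). Hence each eigenvalue of $a_1Z^{-1}$ is either
negative or at least $a_1/\sigma_1$. By Weyl's monotonicity principle
\cite[Chapter III]{Bh}, each eigenvalue of
\[
D^{1/2}G(T)^{-1}D^{1/2}=a_1Z^{-1}-D^{1/2}YD^{1/2}
\]
is either negative or at least $c$. The inverse of this matrix,
$D^{-1/2}G(T)D^{-1/2}$, is therefore at most $c^{-1}I$.\ \ $\blacksquare$

\head{Theorem 2.1.}
Let $2\le p\le4$ and let $A\in\mathbb M(n)$ with $\|A\|\le1$. Then
\begin{equation}
\nu_p(A)\le h_p(|\varphi(A)|).\tag{2.8}
\end{equation}

\head{Proof.}
After multiplying $A$ by a scalar of modulus one, we may assume that
$\alpha=\varphi(A)\in[0,1]$. The end points are trivial for every $p\ge2$. If
$\alpha=0$, then $\nu_p(A)\le1=h_p(0)$. If $\alpha=1$, then $\varphi(T)=0$ by
(2.1), and so $\nu_p(A)=0$.

Let $0<\alpha<1$. By (2.2) it suffices to prove $g(T)\le sD$. For $p=2$ we have
$g=0$, so let $1<q\le2$ and put $r=q-1$. Write
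\[
g(t)=(t-t_1)(t-t_2)F(t),
\]
so that $F(t)$ is the second divided difference of the function $t^q$ at the
points $t_1,t_2,t$. If $q=2$, then $F=1$. If $q<2$, the formula
\[
t^q=\frac{\sin\pi r}{\pi}\int_0^\infty\frac{t^2}{t+\lambda}\,
\lambda^{q-2}\,d\lambda
\]
gives
\[
F(t)=\frac{\sin\pi r}{\pi}\int_0^\infty
\frac{\lambda^q\,d\lambda}{(\lambda+t_1)(\lambda+t_2)(\lambda+t)},\qquad t\ge0 .
\]
In both cases $F$ is a positive Stieltjes function, continuous at $0$. The
reciprocal of a non-zero Stieltjes function is a complete Bernstein function
\cite[Theorem 7.3]{SSV}. That is,
\[
\frac1{F(t)}=b_0+b_1t+\int_{(0,\infty)}\frac t{t+\lambda}\,d\rho(\lambda),
\]
where $b_0,b_1\ge0$ and $\rho$ is a non-negative measure with
$\int(1+\lambda)^{-1}d\rho(\lambda)<\infty$. Divide by $(t-t_1)(t-t_2)$ and take
partial fractions. This shows that $G=g$ has the form (2.3), with
\[
a_i=\frac1{4\alpha F(t_i)},\qquad
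d\mu(\lambda)=\frac{\lambda\,d\rho(\lambda)}{(\lambda+t_1)(\lambda+t_2)},
\]
and $N(0)<\infty$.

It remains to show that the number $c$ in (2.4) is at least $1/s$. Put
$\alpha=\tanh u$. Then $t_1=\tau e^{-2u}$, $t_2=\tau e^{2u}$ and
$\alpha^2=\tau\sinh^2u$, and we obtain
\[
s=\tau^r\,\frac{\sinh2qu}{\sinh2u},\qquad
g(0)=\tau^q\,\frac{\sinh2ru}{\sinh2u},\qquad
g(\tau)=-2\tau^q\,\frac{\sinh qu\,\sinh ru}{\cosh u}.
\]
Since $\sinh2qu-\sinh2ru=2\cosh((q+r)u)\sinh u$, it follows that
\begin{align*}
\tau^r\left(c-\frac1s\right)
&=\frac{\sinh^2u\,\cosh u}{\sinh qu\,\sinh ru}
\left(\frac{\cosh((q+r)u)}{\cosh qu\,\cosh ru}-1\right)\\
&=\frac{\sinh^2u\,\cosh u}{\cosh qu\,\cosh ru}>0 .
\end{align*}
Lemma 2.1 now gives $g(T)\le c^{-1}D\le sD$.\ \ $\blacksquare$

\vskip0.1in
Equality holds in (2.8) for $A=\diag(1,-1)$ and every $\varphi$.

For $p>4$ the answer depends on the sign of
\begin{equation}
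W_p(\alpha)=\alpha^2\left(2p(1-\alpha)^{p-1}+\delta\right)
\left(2p(1+\alpha)^{p-1}-\delta\right)-\delta^2,\tag{2.9}
\end{equation}
where $\delta=(1+\alpha)^p-(1-\alpha)^p$. We shall twice use Descartes' rule of
signs in the following form \cite[Part Five, Chapter 1]{PS}. If
$\gamma_1<\gamma_2<\cdots<\gamma_k$, then a non-zero real sum
$\sum b_je^{\gamma_ju}$ has at most as many real zeros, counted with
multiplicity, as the sequence $b_1,\dots,b_k$ has changes of sign.

\head{Lemma 2.2.}
For $p>4$ the function $W_p$ has exactly one zero $\alpha_p$ in $(0,1)$. It is
negative on $(0,\alpha_p)$ and positive on $(\alpha_p,1)$.

\head{Proof.}
With $\alpha=\tanh u$ we have $W_p(\alpha)=4\Theta(u)/\cosh^{2p+2}u$, where
\[
\Theta(u)=\sinh^2u\left(p^2\cosh^2u+2p\cosh u\,\sinh pu\,\sinh((p-1)u)\right)
-\cosh2u\,\sinh^2pu .
\]
This function is even, and near the origin
\begin{equation}
\Theta(u)=-\tfrac13p^2(p-2)(p-4)\,u^4+O(u^6).\tag{2.10}
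\end{equation}
Writing $C_j=\cosh2ju$, we also have
\[
8\Theta=(p-2)C_{p+1}-pC_p-(p+2)C_{p-1}+pC_{p-2}+p(p-1)C_2+4C_1-p(p-1).
\]
Since $p-2>2$, the indices appear here in decreasing order. Written as a sum of
exponentials, $\Theta$ therefore has six changes of sign in its coefficients.
The origin is a zero of multiplicity four, so $\Theta$ has at most one positive
zero. Finally, $\Theta$ is negative for small $u>0$ and positive for large
$u$.\ \ $\blacksquare$

\head{Theorem 2.2.}
Let $p>4$. Then $0<\alpha_p<\sqrt2-1$, and the following statements hold.

(i) If $\|A\|\le1$, and either $\varphi(A)=0$ or $|\varphi(A)|\ge\alpha_p$, then
$\nu_p(A)\le h_p(|\varphi(A)|)$.

(ii) If $0<\alpha<\alpha_p$, then there are a real $2\times2$ matrix $A$ with
$\|A\|\le1$ and a functional $\varphi$ such that $\varphi(A)=\alpha$ and
$\nu_p(A)>h_p(\alpha)$.

\head{Proof.}
As in Theorem 2.1, we need only consider $\varphi(A)=\alpha\in(0,1)$. Define
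$a_1$, $a_2$ and $c$ by
\[
\frac1{a_1}=-g'(t_1)=s-qt_1^{q-1},\qquad
\frac1{a_2}=g'(t_2)=qt_2^{q-1}-s,\qquad
c=\frac{a_1}{\sigma_1}-\frac{a_2}{\sigma_2}.
\]
The slope $s$ is the mean over $[t_1,t_2]$ of the increasing and strictly convex
function $qt^{q-1}$. Hence $a_1>a_2>0$ and $sa_1>1$, which gives
\begin{equation}
sc>sa_1\left(\frac1{\sigma_1}-\frac1{\sigma_2}\right)
>\frac{2\alpha}{1-\alpha^2}>0 .\tag{2.11}
\end{equation}
Put $P_i=\sigma_i/a_i$. Then $s-P_1=q\sigma_1^{p-1}+\alpha s$ and
$s+P_2=q\sigma_2^{p-1}-\alpha s$. As $\delta=4\alpha s$, we get
\begin{equation}
sc-1=\frac{(s-P_1)(s+P_2)-s^2}{P_1P_2}
=\frac{W_p(\alpha)}{16\alpha^2P_1P_2}.\tag{2.12}
\end{equation}
Thus $sc\ge1$ if and only if $\alpha\ge\alpha_p$. By (2.11), $sc>1$ at
$\alpha=\sqrt2-1$, so $\alpha_p<\sqrt2-1$.

(i) The function $\ell(t)=a_1(t_2-t)-a_2(t_1-t)$ is decreasing, and
$\ell(t_i)=4\alpha a_i$. So $\ell$ is positive on $[0,t_2]$, and
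\[
G(t)=\frac{(t-t_1)(t-t_2)}{\ell(t)}
\]
satisfies (2.3) with $N=0$. Consider
\[
R(t)=\ell(t)g(t)-(t-t_1)(t-t_2).
\]
By the choice of $a_1$ and $a_2$, both $R$ and $R'$ vanish at $t_1$ and $t_2$.
Also, $R$ is a linear combination of the five powers $1,t,t^2,t^q,t^{q+1}$, and
the coefficient of $t^{q+1}$ is $a_2-a_1<0$. By Descartes' rule, $R$ has at most
four positive zeros counted with multiplicity. Hence it does not change sign,
and $R\le0$ on $[0,\infty)$. This means that $g\le G$ on $[0,t_2]$. For
$\alpha\ge\alpha_p$, Lemma 2.1 gives
\[
g(T)\le G(T)\le c^{-1}D\le sD,
\]
and (2.2) completes the proof of (i).

(ii) Now $0<sc<1$. Put $J=\diag(1,-1)$ and
\[
x=\left(\sqrt{\sigma_2/2},\ \sqrt{\sigma_1/2}\right)^{\mathsf T},\qquad
w=\left(\frac{a_1}{\sigma_1x_1},\ -\frac{a_2}{\sigma_2x_2}\right)^{\mathsf T},
\qquad A=J(I-\varepsilon ww^{\mathsf T}).
\]
For small $\varepsilon>0$ we have $\|A\|\le1$. The unit vector $x$ satisfies
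$x^{\mathsf T}Jx=\alpha$, and $\alpha$ lies strictly between the eigenvalues of
$J$. So there are real unit vectors $x_\varepsilon$, tending to $x$ as
$\varepsilon\to0$, with $x_\varepsilon^{\mathsf T}Ax_\varepsilon=\alpha$. Take
$\varphi(X)=x_\varepsilon^{\mathsf T}Xx_\varepsilon$.

We have $D=2\varepsilon ww^{\mathsf T}+O(\varepsilon^2)$. Further,
$T=\diag(t_1,t_2)+\varepsilon H+O(\varepsilon^2)$, where the diagonal entries of
$H$ are $-2\sigma_iw_i^2$. The derivative of $g(T)$ at $\varepsilon=0$ is the
entrywise product of $H$ with the matrix of first divided differences of $g$ at
$t_1,t_2$ \cite[Theorem V.3.3]{Bh}. That matrix is $\diag(-1/a_1,1/a_2)$, since
$g(t_1)=g(t_2)=0$. Therefore
\[
sD-g(T)=2\varepsilon\left(sww^{\mathsf T}
-\diag\left(\frac{\sigma_1w_1^2}{a_1},-\frac{\sigma_2w_2^2}{a_2}\right)\right)
+O(\varepsilon^2).
\]
Since $w^{\mathsf T}x=c$, the identity (2.2) gives
\[
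h_p(\alpha)-\nu_p(A)=2\varepsilon\,c\,(sc-1)+o(\varepsilon).
\]
This is negative for small $\varepsilon>0$.\ \ $\blacksquare$

\head{Remark.}
For fixed $\eta>0$ and $\alpha=\eta/\sqrt p$, the quotient
$W_p(\alpha)/(1+\alpha)^{2p}$ tends to $2\eta^2-1$ as $p\to\infty$. Hence
$\alpha_p\sim(2p)^{-1/2}$.

\head{Example 1.}
For $p=6$ we have
$W_6(\alpha)=128\alpha^4(27\alpha^6+55\alpha^4+49\alpha^2-3)$, so
$\alpha_6=0.2396\ldots$. Let $\varphi(X)=x_{11}$ and
\[
A=\frac1{100}\begin{bmatrix}10&92\\99&-13\end{bmatrix}.
\]
Then $\alpha=0.1$, and
\[
D=10^{-4}\begin{bmatrix}99&367\\367&1367\end{bmatrix}>0,\qquad
T=10^{-4}\begin{bmatrix}9801&-2277\\-2277&8993\end{bmatrix}.
\]
So $A$ is a contraction, but
\[
\nu_6(A)=\varphi(T^3)=1.089737\ldots>1.089495=h_6(0.1).
\]

The counterexamples all have small mean. The next proof shows that their
moments stay below the maximum of $h_p$.

\head{Theorem 2.3.}
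For every $A\in\mathbb M(n)$ and every $p>0$,
\begin{equation}
\nu_p(A)\le c_p\,\Delta(A)^p .\tag{2.13}
\end{equation}
The constant $c_p$ is the best possible.

\head{Proof.}
We may assume that $\Delta(A)>0$. After a translation and multiplication by a
scalar, we may further assume that $\|A\|=\Delta(A)=1$ and
$\alpha=\varphi(A)\in[0,1]$.

If $p\le2$, concavity and (2.1) give $\nu_p(A)\le\varphi(T)^{p/2}\le1=h_p(0)$.
If $2\le p\le4$, apply Theorem 2.1. If $p>4$ and $\alpha\ge\sqrt2-1$, apply
Theorem 2.2(i).

In the remaining case $p>4$ and $\alpha<\sqrt2-1$, so that $T\le2I$. Theorem 2.1
with exponent $4$ then gives
\begin{equation}
\nu_p(A)=\varphi(T^q)\le2^{q-2}\varphi(T^2)\le\tfrac43\,2^{q-2}.\tag{2.14}
\end{equation}
On the other hand, at $\alpha_0=1/\sqrt3$ we have $h_2(\alpha_0)=2/3$ and
$h_4(\alpha_0)=4/3$. The function $p\mapsto h_p(\alpha_0)$ is log-convex, so
\begin{equation}
c_p\ge h_p(\alpha_0)\ge
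h_4(\alpha_0)\left(\frac{h_4(\alpha_0)}{h_2(\alpha_0)}\right)^{q-2}
=\tfrac43\,2^{q-2}.\tag{2.15}
\end{equation}
Together, (2.14) and (2.15) prove (2.13).

Equality holds for $A=\diag(1,-1)$ when $\varphi(A)$ is a point at which $h_p$
is largest.\ \ $\blacksquare$

\section{Bounds on the excess for moments of high order}

For $0<\alpha<1$, let $M_p(\alpha)$ be the supremum of $\nu_p(A)$ over all $n$,
all $A\in\mathbb M(n)$ with $\|A\|\le1$, and all $\varphi$ with
$\varphi(A)=\alpha$. The smallest factor that makes (1.6) true is
\[
K_p=\sup_{0<\alpha<1}\frac{M_p(\alpha)}{h_p(\alpha)} .
\]
By Section 2, $K_p=1$ for $2\le p\le4$ and $K_p>1$ for $p>4$. We do not have a
formula for $M_p(\alpha)$ when $p>4$ and $0<\alpha<\alpha_p$, but we can
determine its behaviour for large $p$. Given $\xi\ge0$, define $y\in(0,1]$ and
$\Psi(\xi)$ by
\begin{equation}
\xi=\frac1y\sqrt{\frac{1-y}{1+y}},\qquad
\Psi(\xi)=\frac{1+y}2\,e^{(1-y)/y}.\tag{3.1}
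\end{equation}

\head{Theorem 3.1.}
Suppose that $p\to\infty$ and $p\alpha\to\xi<\infty$. Then
\[
M_p(\alpha)\to\Psi(\xi),\qquad\text{whereas}\qquad h_p(\alpha)\to\cosh\xi .
\]

\head{Proof.}
The second limit is clear from (1.2). For the first, let $t_0>0$ be such that
$\lambda=t_0(1+1/q)$ exceeds $t_2$. The function $t^q(\lambda-t)$ is largest at
$t=t_0$, where its value is $t_0^{q+1}/q$. As inversion reverses order,
\[
T^q\le\frac{t_0^{q+1}}q(\lambda I-T)^{-1}
\le\frac{t_0^{q+1}}q(\lambda I-T-D)^{-1}.
\]
The spectrum of $T+D$ lies in $[t_1,t_2]$, and $\varphi(T+D)=\tau$. Bounding
$1/(\lambda-t)$ by its chord on this interval, we obtain
\begin{equation}
M_p(\alpha)\le\frac{t_0^{q+1}}{2q}
\left(\frac{\sigma_2}{\lambda-t_1}+\frac{\sigma_1}{\lambda-t_2}\right).\tag{3.2}
\end{equation}
Choose $t_0=1+(1-y)/(yq)$. Then $q(\lambda-t_1)\to1/y+\xi$ and
$q(\lambda-t_2)\to1/y-\xi>0$. So (3.2) applies for large $p$, and its right side
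tends to
\[
e^{(1-y)/y}\,\frac{y}{1-y^2\xi^2}=\Psi(\xi).
\]

For the lower bound, choose $\theta\in(0,\pi/2]$ with $\sin\theta=y$, so that
$\xi\cos\theta=(1-y)/y$. Let
$z=(\sin\frac\theta2,\cos\frac\theta2)^{\mathsf T}$, let $w$ be a real unit
vector orthogonal to $z$, and put
\[
A=J(I-p^{-1/2}ww^{\mathsf T}),\qquad J=\diag(1,-1).
\]
Then $\|A\|\le1$. Since $A\to J$ and $\alpha\to0$, there are real unit vectors
$x\to(1,1)^{\mathsf T}/\sqrt2$ with $x^{\mathsf T}Ax=\alpha$. Take
$\varphi(X)=x^{\mathsf T}Xx$.

As $\alpha=O(1/p)$, we have $\sqrt p\,(T-I)\to-2ww^{\mathsf T}$. Hence a unit
eigenvector for the largest eigenvalue of $T$ can be chosen to tend to $z$.
That eigenvalue is at least
\[
z^{\mathsf T}Tz=\|Jz-\alpha z\|^2=1+2\alpha\cos\theta+\alpha^2 .
\]
Finally, $(x^{\mathsf T}z)^2\to(1+\sin\theta)/2$. It follows that
\[
\liminf M_p(\alpha)\ge\frac{1+\sin\theta}2\,e^{\xi\cos\theta}=\Psi(\xi).
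\ \ \blacksquare
\]

\head{Corollary 3.2.}
We have
\begin{equation}
\lim_{p\to\infty}K_p=\sup_{\xi\ge0}\frac{\Psi(\xi)}{\cosh\xi}.\tag{3.3}
\end{equation}

\head{Proof.}
Theorem 3.1 shows that $\liminf K_p$ is at least the right side of (3.3). For
the reverse inequality, consider any sequence of pairs $(p,\alpha)$ with
$p\to\infty$. By Theorem 2.2 we may assume that $\alpha<\sqrt2-1$, and after
passing to a subsequence, that $p\alpha\to\xi\in[0,\infty]$. If $\xi$ is finite,
Theorem 3.1 applies. If $\xi=\infty$, use (3.2) with $t_0=t_2$. Since
$\lambda-t_1\ge4\alpha$ and $h_p(\alpha)\ge\sigma_1t_2^q/2$, we get
\[
\frac{M_p(\alpha)}{h_p(\alpha)}\le1+\frac{\sigma_2^3}{2p\alpha\,\sigma_1}
\longrightarrow1=\frac{\Psi(0)}{\cosh0}.\ \ \blacksquare
\]

The value $y=0.42$ in (3.1) gives $\Psi(\xi)/\cosh\xi=1.1774\ldots$, so
$K_p>1.177$ for all large $p$. Numerically, the supremum in (3.3) is about
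$1.1775$.

\section{Bounds for the distance from the scalar matrices}

Each choice of $\varphi$ and $p$ in Theorem 2.3 gives a lower bound for
$\Delta(A)$. For instance, the diagonal entries give
\begin{equation}
\Delta(A)^p\ge\frac1{c_p}\max_j\left(|A-a_{jj}I|^p\right)_{jj}.\tag{4.1}
\end{equation}
The exponent $3$ is of particular interest, since it strengthens the variance
bound with no loss in the constant.

\head{Corollary 4.1.}
For every $A\in\mathbb M(n)$,
\begin{equation}
\nu_2(A)^{1/2}\le\nu_3(A)^{1/3}\le\Delta(A).\tag{4.2}
\end{equation}
The exponent $3$ in the second inequality cannot be increased.

\head{Proof.}
The first inequality is H\"older's. The second is (2.13), because
$h_3(\alpha)=1-\alpha^4$ and so $c_3=1$. For $p>3$, the expansion
$h_p(\alpha)=1+\frac12p(p-3)\alpha^2+O(\alpha^4)$ shows that
$c_p>1$.\ \ $\blacksquare$

\head{Example 2.}
Let $\varphi(X)=x_{11}$ and
\[
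A_1=\begin{bmatrix}0&1\\2&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&1\\2&6\end{bmatrix}.
\]
Here $\Delta(A_1)=(1+\sqrt{10})/2\approx2.081$ and
$\Delta(A_2)=(1+\sqrt{45})/2\approx3.854$. For $A_1$, the variance bound and
L\'eka's fourth moment bound give the lower estimates $2$ and $1.967$, whereas
(4.2) gives $2.068$. For $A_2$, the two earlier bounds give $2$ and $3.309$,
whereas (2.13) with $p=6$ and $c_6=64(4\sqrt{10}-5)/135$ gives $3.489$.

\end{document}
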